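# Trimmed Regret Tests for Active and Selective Learning under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification with a class of VC dimension $d$ and star number $s$ that contains the Bayes rule. Hanneke and Yang (2015) obtained near-minimax label complexities for active learning in this setting. Their algorithm consumes a very large amount of unlabeled data, and they left open how much is needed. We show that the sample size of passive learning suffices. Under Massart noise, Tsybakov noise and bounded Bayes risk, a proper learner attains their label bounds and the optimal number of unlabeled examples simultaneously, up to logarithmic factors. We also determine, up to logarithmic factors, the minimax rejection rate of selective classifiers that must agree with the Bayes rule wherever they predict, for every class and every margin profile. With Massart margin $h$ this rate is $\tilde\Theta(s/(nh^2))$, a factor $d$ below earlier bounds. Both results come from testing empirical regret on subsamples chosen to make the test as sharp as possible.

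## 1 Introduction

Active learning saves labels by choosing which unlabeled examples to annotate. Its theory usually treats unlabeled data as unlimited, and the strongest distribution-free guarantees under label noise rely on this. They partition the domain into cells so fine that the target is nearly constant on each, and remove the noise by querying many examples from the same cell. The number of cells, and hence of unlabeled examples, can grow exponentially with the VC dimension.

We ask whether this cost is necessary. Let $(x,y)\sim P$ with $y\in\{\pm1\}$ and $\eta(x)=\mathbb E[y\mid x]$, and suppose that a class $\mathcal F$ contains a Bayes rule $f^\star$. The goal is a classifier whose regret
$$
\mathrm{Regret}(f)=P(f(x)\ne y)-P(f^\star(x)\ne y)=\mathbb E\big[|\eta(x)|\,\mathbf 1\{f(x)\neq f^\star(x)\}\big]
$$
is at most $\epsilon$. An active learner that inspects $N$ unlabeled examples can be simulated from $N$ labeled ones, so $N$ is at least the passive sample complexity. Hanneke and Yang (2015) left open how large $N$ must be to attain their label bounds. For Tsybakov noise, Hanneke (2025) conjectured that the passive sample complexity suffices up to logarithmic factors.

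This leads to a second question. An active learner can skip any example whose Bayes label it has already certified, so we would like to know how much of the distribution $n$ noisy labels can certify. This is the problem of *pointwise-competitive selective classification* (Wiener and El-Yaniv, 2015). Without noise, the optimal uncertified mass is of order $s/n$, where $s$ is the star number of $\mathcal F$ (Hanneke, 2016). With noise, existing bounds are no better than $sd/n$.

Those bounds keep every classifier whose empirical regret on the whole sample is small. However, the Bayes rule is optimal under every reweighting of the inputs, so we may choose where to measure regret. Our method, the *trimmed regret test*, first sets aside the few examples that contribute most to the width of the confidence interval, and then tests on the rest.

**Our contributions.**

1. We answer the question of Hanneke and Yang for Massart noise, Tsybakov noise and bounded Bayes risk. In each model, a proper learner attains their label bound from a passive-size unlabeled sample, up to logarithmic factors (Theorem 3 and Corollary 2).

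2. We give a selective learner that needs no knowledge of the noise, agrees with the Bayes rule wherever it predicts, and abstains on a mass of
$$
\tilde O\Big(\inf_{h}\Big\{P(|\eta(x)|<h)+\frac{s}{nh^2}\Big\}\Big)
$$
(Theorem 1). This is minimax optimal for every class and every margin profile, up to powers of $\ln n$ (Theorem 2).

3. We show that the improvement requires well-specification. A learner that remains valid under misspecification can be forced to abstain on a mass of order $sd/n$, even when the data are noise-free (Proposition 1).

### 1.1 Related Work

Disagreement-based active learning (Cohn et al., 1994; Balcan et al., 2006; Hanneke, 2014) works with passive-size samples. Its label bounds involve the product of $d$ and the disagreement coefficient, whose worst-case value is $s$. The same product appears in the abstention-based method of Puchkin and Zhivotovskiy (2021). Hanneke and Yang (2015) obtained their sharper bounds by simulating the repeated queries of Kääriäinen (2006). Passive rates under margin conditions are studied by Massart and Nédélec (2006) and Hanneke et al. (2026).

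Two earlier works are closest to our trimming step. Zhang and Chaudhuri (2014) abstain on a smallest region outside which the candidates nearly agree. Hanneke (2025) isolates regions of large pairwise disagreement to reduce variance. This yields $\tilde O(d\nu^2/\epsilon^2+\min\{sd,d/\epsilon\})$ labels from a passive-size sample in the agnostic model with best risk $\nu$. He also suggested using several such regions for Tsybakov noise, as we do in Section 4. Our trimming additionally reduces the *number of labelings* under test, which is what replaces $sd$ by $s$. Shattered sets were used to guide queries in a different way by Hanneke (2012).

Prediction that may abstain but may not err goes back to Rivest and Sloan (1988). El-Yaniv and Wiener (2010, 2012) developed the noise-free theory and its connection to active learning. We use the version space compression argument of Wiener et al. (2015) and Hanneke (2016). For noisy labels, the methods LESS (Wiener and El-Yaniv, 2015) and ILESS (Gelbhart and El-Yaniv, 2019) abstain wherever two near-minimizers of the empirical risk disagree.

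Agarwal and Zhang (2022) measure empirical regret under reweightings, on a weight-dependent scale, and exploit the fact that a well-specified optimum is shared by all reweightings. Amortila et al. (2024) use weights that depend on the pair of predictors being compared. We use this technique with binary weights that the learner chooses adaptively.

## 2 Setting

Let $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ have at least three elements and VC dimension $d<\infty$. We assume the usual measurability conditions. A finite set $A\subseteq\mathcal X$ is a *star* with center $g\in\mathcal F$ if, for each $x\in A$, some $f\in\mathcal F$ differs from $g$ at $x$ and nowhere else in $A$. The *star number* $s$ is the supremum of the sizes of stars. It satisfies $\max\{2,d\}\le s\le\infty$. A *Bayes rule* is a classifier $f$ with $f(x)\eta(x)\ge0$ for all $x$.

**Assumption 1 (Well-specified class).** $\mathcal F$ contains a Bayes rule $f^\star$.

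**Assumption 2 (Margin profile).** For a nondecreasing function $G$, we have $P(|\eta(x)|<h)\le G(h)$ for all $h\in(0,1/2]$.

**Example 1 (Noise models).** Massart noise with margin $h\le 1/2$ means $G(h)=0$. Tsybakov noise with exponent $\beta>0$ means $G(h)=ch^\beta$, where we treat $c$ and $\beta$ as constants. If the Bayes risk is at most $\nu$, we may take $G\equiv4\nu$. Hanneke and Yang call this last model benign noise.

An *active learner* inspects the inputs of an i.i.d. sample and may request the label of each example once. A *selective learner* receives $n$ labeled examples and outputs a map from $\mathcal X$ to $\{+1,-1,\text{abstain}\}$. Its *rejection rate* is the probability mass on which this map abstains. The learner is *$\delta$-valid* for $P$ if, with probability at least $1-\delta$, its predictions at all points where it does not abstain agree with every Bayes rule in $\mathcal F$.

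For $V\subseteq\mathcal F$, let $\mathrm{DIS}(V)$ be the set of points where two members of $V$ disagree, with $\mathrm{DIS}(\emptyset)=\mathcal X$. The set $V$ defines a selective classifier, which abstains on $\mathrm{DIS}(V)$ and predicts the common label elsewhere.

LESS and ILESS agree with the best classifier in $\mathcal F$ even when Assumption 1 fails. The next result, proved in Appendix E, shows that no such method can attain the rate $s/n$.

**Proposition 1 (Misspecification costs a factor $d$).** *Let $k\ge200$ be a multiple of $10$, let $u\ge k$ and let $n\ge uk$. There is a class with $d=\Theta(k)$ and $s=\Theta(u)$ with the following property. Suppose that, for every distribution with a unique risk minimizer in $\mathcal F$, all predictions of a selective learner agree with that minimizer with probability at least $0.9$. Then its expected rejection rate is at least $uk/(3000n)$ on some noise-free distribution satisfying Assumption 1.*

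The following example shows how Assumption 1 can help.

**Example 2 (Ignoring data can sharpen a test).** Let $\mathcal F$ label $k$ block points arbitrarily, and label at most one of $u$ further points negatively. Suppose the noise rate is constant and each block point is sampled about once. The empirical minimizer overfits the block by order $k$ mistakes, so a test that retains $f^\star$ needs a tolerance of order $k$. Each of the other $u$ points then remains in doubt until it has been seen order $k$ times. If we ignore the block examples, logarithmically many observations of each point suffice.

**The trimmed regret test.** Fix a sample $(x_i,y_i)_{i\le n}$ with $n\ge 2$, a rate $\rho\in(0,1/2]$ and a confidence parameter $\Lambda>0$. Throughout, we write
$$
\lambda=\log_2(n+1),\qquad K=\lceil\log_2n\rceil+1 .
$$
For $V\subseteq\mathcal F$ and $W\subseteq[n]$, let $\Pi(V,W)$ be the number of labelings of $(x_i)_{i\in W}$ induced by $V$. Let $\mathrm{diam}(V,W)$ be the largest Hamming distance between two of them. Define the *width*
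$$
\omega(V,W)=\sqrt{2\rho\,\mathrm{diam}(V,W)\,L(V,W)}+\frac{L(V,W)}3,\qquad L(V,W)=2\ln\Pi(V,W)+\Lambda. \tag{1}
$$
One *step* with budget $b$ and rate $\rho$ updates $(V,W)$ as follows.

1. **Trim.** Remove at most $b$ indices from $W$ so as to minimize $\omega(V,W)$. Call the resulting width $\omega$.
2. **Test.** Mark each index of $[n]$ independently with probability $\rho$. Read the labels of the set $T$ of marked indices in $W$. With $\mathrm{err}_T(f)$ denoting the number of mistakes of $f$ on $T$, set
$$
V\leftarrow\Big\{f\in V:\ \mathrm{err}_T(f)-\min_{g\in V}\mathrm{err}_T(g)\le\omega\Big\},\qquad W\leftarrow W\setminus T .
$$

We only apply a step to a working set $W$ that contains no previously marked index.

## 3 Rejection Rates for Arbitrary Margin Profiles

Our selective learner uses $\rho=1/(2K)$ and $\Lambda=\ln(2K^2/\delta)$. For each budget $b\in\{1,2,4,\dots,2^{K-1}\}$, it starts from $(\mathcal F,[n])$ and performs $K$ steps, ending with a set $V_b$. The runs for different budgets use the same marks. The output is $\widehat V=\bigcap_bV_b$.

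**Theorem 1.** *There is a universal constant $C_0$ such that, under Assumption 1, with probability at least $1-\delta$, the set $\widehat V$ contains every Bayes rule in $\mathcal F$ and*
$$
P\big(\mathrm{DIS}(\widehat V)\big)\le C_0\ln n\cdot\inf_{0<h\le1/2}\left\{P(|\eta(x)|<h)+\frac{s\,\big(\ln^3n+\ln(1/\delta)\big)}{nh^2}\right\}.
$$

Validity requires no margin condition, and the bound does not involve $d$. The next result shows that even a learner that knows the margin profile cannot do substantially better. Define
$$
r_n(G)=\min\Big\{1,\ \inf_{0<h\le1/2}\Big[G(h)+\frac{s\ln(1/\delta)}{nh^2}\Big]\Big\}.
$$

**Theorem 2.** *Fix any class $\mathcal F$, profile $G$ and $\delta\le1/16$. Suppose a selective learner is $\delta$-valid for all distributions satisfying Assumptions 1 and 2. Then, for one of these distributions, its rejection rate is at least $r_n(G)/192$ with probability at least $1/4$.*

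Optimizing over $h$ in both theorems gives the following rates.

**Corollary 1.** *For every class and $\delta\le1/16$, up to powers of $\ln n$, the minimax rejection rates under Massart and Tsybakov noise are, respectively,*
$$
\min\Big\{1,\frac{s\ln(1/\delta)}{nh^2}\Big\}\qquad\text{and}\qquad\min\Big\{1,\Big(\frac{s\ln(1/\delta)}{n}\Big)^{\beta/(2+\beta)}\Big\}.
$$

**Comparison with untrimmed tests.** The distribution-free bound for ILESS is $\tilde O(s\nu+sd/n)$, which does not vanish when the Bayes risk $\nu$ is positive. The localized confidence sets of disagreement-based active learning give $\tilde O(sd/(nh^2))$ under Massart noise and $\tilde O(s(d/n)^{\beta/(2+\beta)})$ under Tsybakov noise. Corollary 1 removes $d$ from both and lowers the exponent of $s$ in the second. Since confidence sets can be intersected, one can also keep the distribution-dependent guarantees of these methods.

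**Covariate shift.** The agreement in Theorem 1 holds at all points simultaneously. The accepted predictions therefore have zero regret under every test marginal. If the test marginal has density ratio at most $B$, the rejection rate grows by a factor of at most $B$.

The proof of Theorem 1 rests on the following combinatorial fact.

**Lemma 1.** *Let $t>0$. Suppose that $f^\star\in V\subseteq\mathcal F$ and that every $f\in V$ differs from $f^\star$ on at most $t$ indices of $W\subseteq[n]$.*

*(a) At most $st$ indices $i\in W$ have $x_i\in\mathrm{DIS}(V)$.*

*(b) For every integer $D\ge16$, there is a set $Z\subseteq W$ with $|Z|\le700\lambda st/D$ such that $V$ shatters no $D$ indices of $W\setminus Z$.*

Part (a) is the bound of Hanneke and Yang (2015) on the disagreement coefficient. It says that deleting $st$ points removes all disagreement. Part (b) says that about a $1/D$ fraction of this many deletions already brings the VC dimension below $D$.

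*Sketch of the proof of Theorem 1.* We ignore logarithmic factors. Suppose all candidates are within distance $t$ of $f^\star$ on the working set. With margin $h$, a regret test can halve this distance if the VC dimension is at most about $h^2t$. By Lemma 1(b), this condition can be met by trimming about $st/(h^2t)=s/h^2$ points, whatever the value of $t$. A budget that also covers the points of margin below $h$ thus makes the width decrease geometrically. The process ends at $t\approx1/h^2$, where Lemma 1(a) leaves about $s/h^2$ further points in doubt. A compression argument transfers this count to the population. The details are in Appendices A to C.

## 4 Active Learning from Passive-Size Samples

We now return to the first question. As in Hanneke and Yang (2015), the learner knows the noise model, that is, the profile $G$. In this section $\tilde O$ hides polylogarithmic factors in $d$, $1/\epsilon$, $1/\delta$ and $1/h_0$.

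**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$ and $0<h_0\le h_1\le1/2$. There is an active learner that inspects*
$$
\tilde O\Big(\frac d{h_0\epsilon}+\frac{d\,G(h_0)}{\epsilon^2}\Big)
$$
*unlabeled examples and has the following guarantee under Assumptions 1 and 2. With probability at least $1-\delta$, it outputs $\hat f\in\mathcal F$ with $\mathrm{Regret}(\hat f)\le\epsilon$, and the number of labels it requests is*
$$
\tilde O\Big(\min\Big\{\frac s{h_1^2},\frac d{h_1\epsilon}\Big\}+\sup_{h_0\le h\le h_1}\frac{d\,G(h)}{h\epsilon}+\frac{d\,G(h_0)^2}{\epsilon^2}\Big).
$$

**Corollary 2.** *Up to logarithmic factors, a proper learner attains both bounds in each row simultaneously.*

| Noise | Unlabeled examples | Labels |
|---|---|---|
| Massart | $d/(h\epsilon)$ | $\min\{s/h^2,\ d/(h\epsilon)\}$ |
| Tsybakov, $\beta\le1$ | $d\,\epsilon^{-(2+\beta)/(1+\beta)}$ | $d\,\epsilon^{-2/(1+\beta)}$ |
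| Tsybakov, $\beta>1$ | $d\,\epsilon^{-(2+\beta)/(1+\beta)}$ | $d\,\epsilon^{-2/(1+\beta)}\min\{s/d,1/\epsilon\}^{(\beta-1)/(\beta+1)}$ |
| Bayes risk $\le\nu$ | $d(\nu+\epsilon)/\epsilon^2$ | $d\nu^2/\epsilon^2+\min\{s,d/\epsilon\}$ |

*Proof.* For Massart noise, take $h_0=h_1=h$. For Tsybakov noise, take $h_0=\frac12\epsilon^{1/(1+\beta)}$. If $\beta\le1$, take $h_1=\frac12$, and the supremum is attained at $h_0$. If $\beta>1$, take $h_1=\frac12\min\{1,s\epsilon/d\}^{1/(1+\beta)}$. Then $h_1\ge h_0$ because $s\ge d$, and the supremum is attained at $h_1$. For the last row, take $h_0=h_1=\frac12$ and use $d\nu/\epsilon\le d+d\nu^2/\epsilon^2$. ∎

**Optimality.** The middle column is the minimax sample complexity of passive learning for small $\epsilon$, up to logarithmic factors (Devroye and Lugosi, 1995; Massart and Nédélec, 2006; Hanneke and Yang, 2015). It therefore cannot be reduced, however many labels are requested. The last column consists of the upper bounds of Hanneke and Yang, which they show to be unimprovable in general even with unlimited unlabeled data. For individual classes their upper and lower bounds can differ by a factor of up to $d$, and we do not address that gap.

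**Comparison with earlier passive-size methods.** The best bounds we know at these unlabeled sample sizes have $sd$ in place of $s$ in the first and last rows. Under Tsybakov noise, the disagreement-based bound is $d\,\epsilon^{-2/(1+\beta)}\min\{s,\epsilon^{-\beta/(1+\beta)}\}$. This saves no labels when $s=\infty$, as for halfspaces in the plane. For example, with $\beta=1$ it requests $\tilde O(d\epsilon^{-3/2})$ labels, whereas Corollary 2 requests $\tilde O(d/\epsilon)$ for every VC class.

*Sketch of the proof of Theorem 3.* The first stage repeatedly applies Theorem 1 inside the current region of disagreement. This shrinks the region to a mass of roughly $G(h_1)$ using $\tilde O(s/h_1^2)$ labels. The second stage draws a pool of $n$ examples and processes the margins $h=h_1,h_1/2,\dots,h_0$ in turn. At margin $h$, it runs the trimmed regret test at a rate of about $d/(h\epsilon n)$. This controls the regret on all but about $nG(h)$ trimmed points. Only those points pass to the next margin, where the rate is higher. Appendix D gives the parameters and the full proof.

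## 5 Conclusion

When the class contains the Bayes rule, the known near-minimax label bounds for active learning require no more unlabeled data than passive learning does, up to logarithmic factors. In the same setting, the star number and the margin profile determine how often a valid selective classifier must abstain.

Our results are statistical. The trimming step is an exhaustive search, and we have not optimized the logarithmic factors. Natural next steps are an oracle-efficient implementation and a version of Theorem 3 that adapts to an unknown profile, as Theorem 1 does.

## Appendix A. Proof of Lemma 1

Write $S(f)=\{i\in W:f(x_i)\ne f^\star(x_i)\}$. Call $A\subseteq W$ a star if for each $i\in A$ some $f\in V$ has $S(f)\cap A=\{i\}$. The points indexed by such a set are distinct and form a star with center $f^\star$, so $|A|\le s$.

**Part (a).** The indices in question form the set $\bigcup_{f\in V}S(f)$. Take a minimal subfamily of the sets $S(f)$ with the same union. Each member contains an index that lies in no other member, and these indices form a star. So there are at most $s$ members, each of size at most $t$.

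**Part (b).** Let $A_1,\dots,A_m\subseteq W$ be a maximal collection of disjoint sets of size $D$ shattered by $V$, and let $Z$ be their union. By maximality, $V$ shatters no $D$ indices of $W\setminus Z$. It remains to bound $mD$. We may assume $m\ge1$, in which case $t\ge D$.

For each $j$ and each $B\subseteq A_j$, fix $f_{j,B}\in V$ with $S(f_{j,B})\cap A_j=B$. Set
$$
a=\frac D{16\lambda},\qquad q=\frac a{4t}\le1 .
$$
Let $J$ contain each $j\in[m]$ independently with probability $q$, and define
$$
E_{j,B}=S(f_{j,B})\cap\bigcup_{l\in J\setminus\{j\}}A_l .
$$
For fixed $j$, these sets are independent of the event $j\in J$, and $\mathbb E|E_{j,B}|\le qt$. Call $j$ *good* if $j\in J$ and the average of $|E_{j,B}|$ over $B\subseteq A_j$ is at most $2qt$. By Markov's inequality, each $j$ is good with probability at least $q/2$. Fix an outcome of $J$ for which the set $I$ of good indices has $|I|\ge qm/2$.

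Let $j\in I$. At least $2^{D-1}$ of the sets $B$ have $|E_{j,B}|\le4qt=a$. The set $[n]$ has at most $(n+1)^a=2^{D/16}$ subsets of size at most $a$. Hence there is a set $E_j$ with $|E_j|\le a$ such that the family $\mathcal B_j=\{B:E_{j,B}=E_j\}$ satisfies
$$
|\mathcal B_j|\ge2^{D-1-D/16}\ge2^{7D/8}>2^{0.82D}\ge\sum_{i\le D/4}\binom Di .
$$
By the Sauer–Shelah lemma, $\mathcal B_j$ shatters some $A_j'\subseteq A_j$ with $|A'_j|>D/4$.

We claim that
$$
A=\Big(\bigcup_{j\in I}A_j'\Big)\setminus\bigcup_{j\in I}E_j
$$
is a star. Given $i\in A\cap A_j'$, choose $B\in\mathcal B_j$ with $B\cap A'_j=\{i\}$. Then $S(f_{j,B})$ meets $A_j'$ only in $i$. It meets the other sets $A'_l$ only inside $E_j$, which was removed. This proves the claim, and therefore
$$
s\ge|A|\ge|I|\Big(\frac D4-a\Big)\ge\frac{qm}2\cdot\frac{3D}{16}=\frac{3mD^2}{2048\lambda t}.
$$
Rearranging gives $mD\le700\lambda st/D$. ∎

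## Appendix B. Analysis of the Trimmed Regret Test

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Chapter 2). If $X_i\le1$ are independent and $\sum_i\mathbb EX_i^2\le v$, then $\sum_i(X_i-\mathbb EX_i)\le\sqrt{2vz}+z/3$ with probability at least $1-e^{-z}$. Together with the Chernoff bound for the lower tail, this shows that a binomial variable $X$ satisfies each of
$$
X\le2\,\mathbb EX+z\qquad\text{and}\qquad\mathbb EX\le2X+2z \tag{2}
$$
with probability at least $1-e^{-z}$. Define
$$
\mathrm{Regret}_W(f)=\sum_{i\in W}|\eta(x_i)|\,\mathbf 1\{f(x_i)\ne f^\star(x_i)\},\qquad\Omega_h=\{i\in[n]:|\eta(x_i)|<h\}.
$$

**Lemma 2.** *Consider one step, and let $W$ and $\omega$ be the working set and the width after trimming. With probability at least $1-e^{-\Lambda}$ the step succeeds, in the following sense. Every Bayes rule in $V$ survives, and if $f^\star\in V$, then every survivor $f$ has $\mathrm{Regret}_W(f)\le2\omega/\rho$.*

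*Proof.* Condition on all inputs, the earlier marks, the labels of earlier marked indices, and any data independent of the sample. This determines $V$ and $W$. Since $W$ contains no earlier marked index, its labels $y_i$ and new marks $\xi_i\in\{0,1\}$ are independent, with $\mathbb Ey_i=\eta(x_i)$. For $f,g\in V$, let
$$
X_{f,g}=\mathrm{err}_T(f)-\mathrm{err}_T(g)=\sum_{i\in W:\,f(x_i)\ne g(x_i)}\xi_i\,y_i\,g(x_i).
$$
The terms are at most $1$, and their second moments sum to at most $\rho\,\mathrm{diam}(V,W)$. Apply Bernstein's inequality with $z=L(V,W)$, and take a union bound over the $\Pi(V,W)^2$ ordered pairs of labelings. With probability at least $1-e^{-\Lambda}$, we get $X_{f,g}\le\mathbb EX_{f,g}+\omega$ for all $f,g\in V$.

If $f$ is a Bayes rule, then $\mathbb EX_{f,g}\le0$ for all $g$, so $f$ survives. If $f^\star\in V$ and $f$ survives, then
$$
-\omega\le X_{f^\star,f}\le-\rho\,\mathrm{Regret}_W(f)+\omega. \qquad∎
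$$

**Lemma 3.** *Let $h\in(0,1/2]$. Suppose that $f^\star\in V$ and that $K$ consecutive steps with rate $\rho$ and budget $b\ge2|\Omega_h|$ all succeed. Then the final pair $(V,W)$ satisfies*
$$
\mathrm{Regret}_W(f)\le\frac{38L_0}{\rho h}\quad\text{for all }f\in V,
$$
*with (i) $L_0=30d\lambda+\Lambda$ in general, and (ii) $L_0=30\lambda+\Lambda$ if also $b\ge2^{18}s\lambda^2/(\rho h^2)$.*

*Proof.* Let $\omega_r$ be the width used in step $r$, and let $(V,W)$ be the pair after that step. By Lemma 2, $f^\star\in V$, and each $f\in V$ differs from $f^\star$ on at most $t=2\omega_r/(\rho h)$ indices of $W\setminus\Omega_h$. Since step $r+1$ minimizes the width, we can bound $\omega_{r+1}$ by exhibiting one admissible trimming.

In case (i), remove $\Omega_h$. By the Sauer–Shelah lemma, the remaining set $W'$ has
$$
L':=L(V,W')\le2d\lambda+\Lambda\le L_0.
$$

In case (ii), apply Lemma 1(b) to $W\setminus\Omega_h$ with $D=\max\{16,\lceil1400\lambda st/b\rceil\}$. It gives a set $Z$ with $|Z|\le b/2$, so removing $\Omega_h\cup Z$ is admissible. The remaining set $W'$ has $\Pi(V,W')\le(n+1)^{D-1}$. Using the lower bound on $b$,
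$$
L'\le L_0+\frac{2800\lambda^2st}{b}=L_0+\frac{5600\lambda^2s\,\omega_r}{\rho hb}\le L_0+\frac{h\,\omega_r}{36}.
$$

In both cases $\mathrm{diam}(V,W')\le2t$. By (1) and the AM–GM inequality,
$$
\omega_{r+1}\le\sqrt{\frac{8\omega_rL'}h}+\frac{L'}3\le\frac{\omega_r}4+\frac{9L'}h\le\frac{\omega_r}2+\frac{9L_0}h .
$$
In the first step, $\mathrm{diam}\le n$, $L\le2n\ln2+\Lambda$ and $\rho\le1/2$, so $\omega_1\le2n+\Lambda$. Since $2^{K-1}\ge n$, we obtain
$$
\omega_K\le2+\Lambda+\frac{18L_0}h\le\frac{19L_0}h .
$$
Lemma 2, applied to step $K$, completes the proof. ∎

## Appendix C. Proof of Theorem 1

The algorithm performs $K^2$ steps in total. By Lemma 2, they all succeed with probability at least $1-\delta/2$, and then $\widehat V$ contains every Bayes rule in $\mathcal F$.

For the rejection rate we may assume $s\le n/2$, since otherwise the bound exceeds $1$ for large $C_0$. Fix a value of $h$ that attains the infimum within a factor of $2$. By (2), with probability at least $1-\delta/4$,
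$$
|\Omega_h|\le2nP(|\eta(x)|<h)+\ln(4/\delta). \tag{3}
$$

Let $U$ be the set of indices that are never marked. Each index lies in $U$ with probability $(1-\rho)^K\ge1/2$, independently of the data and of the other indices. For $J\subseteq[n]$, let $\mathcal F[J]$ be the set of classifiers that agree with $f^\star$ on $(x_i)_{i\in J}$.

Fix $J$ with $|J|\le s$ and condition on $(x_i)_{i\in J}$. The number of $i\in U\setminus J$ with $x_i\in\mathrm{DIS}(\mathcal F[J])$ is then binomial, with mean at least $nP(\mathrm{DIS}(\mathcal F[J]))/4$. There are at most $(n+1)^s$ such sets $J$. By (2), with probability at least $1-\delta/4$, all of them satisfy
$$
P\big(\mathrm{DIS}(\mathcal F[J])\big)\le\frac8n\Big(\big|\{i\in U:x_i\in\mathrm{DIS}(\mathcal F[J])\}\big|+s\lambda+\ln\frac4\delta\Big). \tag{4}
$$
We work on the intersection of these three events.

Let $b_0=2|\Omega_h|+2^{19}sK\lambda^2/h^2$. If $b_0>n$, then (3) shows that the claimed bound exceeds $1$ for large $C_0$. Otherwise one of the budgets satisfies $b_0\le b\le2b_0$, and Lemma 3(ii) applies to its run. Let $W$ be the final working set of that run. Every $f\in V_b$ differs from $f^\star$ on at most
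$$
t=76K(30\lambda+\Lambda)/h^2
$$
indices of $W\setminus\Omega_h$. Each index of $U$ was either trimmed or lies in $W$. By Lemma 1(a), the number of $i\in U$ with $x_i\in\mathrm{DIS}(V_b)$ is therefore at most
$$
M=Kb+|\Omega_h|+st=O\Big(K|\Omega_h|+\frac{sK(K\lambda^2+\Lambda)}{h^2}\Big).
$$

Let $U'=\{i\in U:x_i\notin\mathrm{DIS}(V_b)\}$. Since $f^\star\in V_b$, we have $\widehat V\subseteq V_b\subseteq\mathcal F[U']$. Take a minimal $J\subseteq U'$ with $\mathcal F[J]=\mathcal F[U']$. By minimality, for each $i\in J$ some classifier agrees with $f^\star$ on $J\setminus\{i\}$ but not at $i$. So $J$ indexes a star, and $|J|\le s$.

No index of $U'$ has its input in $\mathrm{DIS}(\mathcal F[J])$, so the count in (4) is at most $M$. Hence
$$
P\big(\mathrm{DIS}(\widehat V)\big)\le\frac8n\big(M+s\lambda+\ln(4/\delta)\big).
$$
Substituting (3), $K,\lambda=O(\ln n)$ and $\Lambda=O(\ln n+\ln(1/\delta))$ proves the theorem. ∎

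## Appendix D. Proof of Theorem 3

We use the following relative deviation bound (Haussler, 1992; Li et al., 2001). Consider a class of $[0,1]$-valued functions with pseudo-dimension at most $d$, and an i.i.d. sample $\zeta_1,\dots,\zeta_n$. With probability at least $1-e^{-z}$, every $g$ in the class satisfies
$$
\mathbb Eg\le\frac2n\sum_{i=1}^ng(\zeta_i)+\frac{C_1(d\ln n+z)}n, \tag{5}
$$
where $C_1$ is a universal constant.

### D.1 The learner

Let $J=\lceil\log_2(h_1/h_0)\rceil+1$ and $\tau_j=\max\{h_0,2^{1-j}h_1\}$ for $j\in[J]$. Then
$$
\tau_1=h_1,\qquad\tau_J=h_0,\qquad\tau_{j-1}\le2\tau_j,\qquad\sum_j1/\tau_j\le3/h_0 .
$$
Set $\Lambda=\ln(10JK/\delta)$ and $L_0=30d\lambda+\Lambda$. For a large universal constant $C$, let $n\ge2$ be the smallest integer with
$$
n\ge C\,JKL_0\Big(\frac1{h_0\epsilon}+\frac{G(h_0)}{\epsilon^2}\Big). \tag{6}
$$
Since $K$ and $L_0$ depend only logarithmically on $n$, we have $n=\tilde O(d/(h_0\epsilon)+dG(h_0)/\epsilon^2)$. The learner starts with $V=\mathcal F$. If $V$ ever becomes empty, it stops and outputs an arbitrary member of $\mathcal F$.

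**Stage 1.** This stage is run only if $s/h_1^2<d/(h_1\epsilon)$. Let $m\ge2$ be the smallest integer with
$$
C_0\ln m\cdot\frac{s(\ln^3m+\Lambda)}{mh_1^2}\le\frac14,
$$
so that $m=\tilde O(s/h_1^2)$. Repeat the following $K$ times. Draw $n$ fresh unlabeled examples. If at least $m$ of them lie in $\mathrm{DIS}(V)$, request the labels of the first $m$ such examples, run the learner of Theorem 1 on them with failure probability $e^{-\Lambda}$, and intersect $V$ with its output.

**Stage 2.** Draw a fresh pool $x_1,\dots,x_n$ and set $W=\{i:x_i\in\mathrm{DIS}(V)\}$. Let $\gamma=1000JL_0/\epsilon$. For each level $j=1,\dots,J$, perform $K$ steps with
$$
\rho_j=\frac{\gamma}{\tau_jn},\qquad b_j=4nG(\tau_j)+2\Lambda .
$$
At the end of the level, replace $W$ by the set of indices that were trimmed during this level and have not yet been marked. After level $J$, perform one final step with rate $1/8$ and budget $0$. Output any $\hat f\in V$.

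The learner inspects at most $(K+1)n$ unlabeled examples. By (6), $K\sum_j\rho_j\le3K\gamma/(h_0n)\le3/8$. So all rates are admissible, and each pool index is never marked with probability at least $1/2$.

The analysis below uses fewer than $10JK$ events, each of which fails with probability at most $e^{-\Lambda}$. We assume that all of them hold, including the success of every step.

### D.2 The first stage

Consider one repetition and let $A=\mathrm{DIS}(V)$. Given which examples fall in $A$, the queried ones are i.i.d. from $P(\cdot\mid x\in A)$. This distribution has the same regression function, so $f^\star$ stays in $V$ by Theorem 1. Suppose that
$$
P(A)\ge p_0:=4C_0G(h_1)\ln m+\frac{2(m+\Lambda)}n .
$$
Then at least $m$ examples fall in $A$, by (2). Moreover,
$$
P(|\eta(x)|<h_1\mid x\in A)\le\frac1{4C_0\ln m}.
$$
Theorem 1 with $h=h_1$ shows that the new region of disagreement has mass at most $P(A)/2$. The region never grows and $2^{-K}\le p_0$, so Stage 1 ends with $P(\mathrm{DIS}(V))\le p_0$. It requests at most $Km$ labels.

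### D.3 The regret

By (2), $b_j\ge2|\Omega_{\tau_j}|$ for every $j$. Let $W_j$ be the working set after the last step of level $j$, before it is replaced. Since $V$ only shrinks, Lemma 3(i) gives
$$
\sum_{j=1}^J\mathrm{Regret}_{W_j}(\hat f)\le\sum_{j=1}^J\frac{38L_0}{\rho_j\tau_j}=0.038\,\epsilon n .
$$
The working set $W_{J+1}$ at the start of the final step has at most $Kb_J$ elements, and $L(V,W_{J+1})\le L_0$. By Lemma 2, and by (6) with $C$ large enough,
$$
\mathrm{Regret}_{W_{J+1}}(\hat f)\le8\sqrt{Kb_JL_0}+6L_0\le16\sqrt{nKL_0G(h_0)}+14KL_0\le0.05\,\epsilon n .
$$

Let $U$ be the set of pool indices that are never marked. On indices outside the initial working set, $\hat f$ agrees with $f^\star$. Every other index of $U$ belongs to one of $W_1,\dots,W_{J+1}$. Thus $\mathrm{Regret}_U(\hat f)\le\epsilon n/10$.

Let $\zeta_i$ consist of $x_i$ and all the marks of index $i$. For $f\in\mathcal F$, define
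$$
g_f(\zeta_i)=|\eta(x_i)|\,\mathbf 1\{i\in U\}\,\mathbf 1\{f(x_i)\ne f^\star(x_i)\}.
$$
At each point, $g_f$ depends on $f$ only through the label $f(x_i)$, so this class has pseudo-dimension at most $d$. Also $\mathbb Eg_f\ge\mathrm{Regret}(f)/2$. By (5) and (6),
$$
\frac{\mathrm{Regret}(\hat f)}2\le\frac\epsilon5+\frac{C_1L_0}n\le\frac\epsilon2 .
$$

### D.4 The number of labels

By (2), each of the $JK+1$ steps of Stage 2 requests at most $2\rho|W|+\Lambda$ labels. It remains to bound $\rho|W|$, using $\gamma=\tilde O(d/\epsilon)$.

- **Level 1, without Stage 1.** Here $\rho_1|W|\le\gamma/h_1=\tilde O(d/(h_1\epsilon))$.
- **Level 1, after Stage 1.** By (2), $|W|\le2np_0+\Lambda$. Since $\rho_1\le1$, we get $\rho_1|W|=\tilde O\big(dG(h_1)/(h_1\epsilon)+s/h_1^2\big)$.
- **Level $j\ge2$.** Here $|W|\le Kb_{j-1}$, so $\rho_j|W|\le8K\gamma\,G(\tau_{j-1})/\tau_{j-1}+2K\Lambda$.
- **The final step.** Here $|W|\le Kb_J=\tilde O\big(1+dG(h_0)/(h_0\epsilon)+dG(h_0)^2/\epsilon^2\big)$.

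Summing these terms and the cost of Stage 1 proves the theorem. ∎

## Appendix E. Proofs of the Lower Bounds

### E.1 Proof of Theorem 2

If $s=\infty$, replace it by a finite value large enough that $r_n(G)=1$. Let $z_1,\dots,z_s$ be a star with center $g$, and let $f_j$ differ from $g$ on this set only at $z_j$. Put
$$
\kappa=\frac{s\ln(1/\delta)}n,\qquad r=\frac{r_n(G)}2,\qquad h=\min\Big\{\frac12,\sqrt{\kappa/r}\Big\}.
$$
Spread mass $r/24$ uniformly over $z_1,\dots,z_{s-1}$, and put the remaining mass on $z_s$. Under $P_0$, let $\eta(z_j)=hg(z_j)$ for $j<s$, let $\eta(z_s)=g(z_s)$, and let $\eta=0$ off the support. For $j<s$, obtain $P_j$ by reversing the sign of $\eta(z_j)$. Assumption 1 holds, with Bayes rules $g$ and $f_j$ respectively.

To check Assumption 2, note that $P(|\eta|<h')=0$ for $h'\le h$. If $h<h'\le1/2$, then $\kappa/h'^2<r$, and the definition of $r_n(G)$ gives $G(h')\ge2r-\kappa/h'^2>r$.

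The Kullback–Leibler divergence between the two sample distributions is
$$
\mathrm{KL}(P_0^n\,\|\,P_j^n)=\frac{nr}{24(s-1)}\,h\ln\frac{1+h}{1-h}\le\frac{nr}{12s}\cdot3h^2\le\frac{\ln(1/\delta)}4 .
$$
Let $E_j$ be the event that the learner predicts $g(z_j)$ at $z_j$. Validity gives $P_j^n(E_j)\le\delta$. By the data processing inequality,
$$
P_0^n(E_j)\ln(1/\delta)\le\mathrm{KL}(P_0^n\,\|\,P_j^n)+\ln2,
$$
so $P_0^n(E_j)\le1/2$. Under $P_0$, the opposite prediction has probability at most $1/16$. The learner therefore abstains at $z_j$ with probability at least $7/16$.

The fraction of $z_1,\dots,z_{s-1}$ on which it abstains lies in $[0,1]$ and has mean at least $7/16$. It is thus at least $1/4$ with probability at least $1/4$. On this event, the rejection rate is at least $r/96=r_n(G)/192$. ∎

### E.2 Proof of Proposition 1

Since $\sum_{i\le k/10}\binom ki\le2^{0.47k}<2^{k/2}$, we can greedily choose $k$ columns in $\mathbb F_2^{k/2}$ such that any $k/10$ of them are linearly independent. View the row space of this matrix as a set $\mathcal C\subseteq\{\pm1\}^k$. It has two properties.

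- A uniform element of $\mathcal C$ is uniform on any $k/10$ coordinates.
- A uniform element of $\{\pm1\}^k$ lies within Hamming distance $k/10$ of $\mathcal C$ with probability at most $2^{-0.03k}\le0.02$.

The domain consists of a point $x_0$, leaves $z_1,\dots,z_u$, and $k$ block points. Every classifier labels $x_0$ positively. A classifier either labels all leaves positively and the block by an element of $\mathcal C$, or labels exactly one leaf negatively and the block arbitrarily. Then $k\le d\le k+1$ and $u\le s\le u+k$.

Give each block point mass $1/(100n)$, each leaf mass $k/(2000n)$, and $x_0$ the rest. Labels are deterministic. They are positive outside the block, and are given by a vector $\sigma$ on the block. We compare the following experiments.

- In experiment $0$, $\sigma$ is uniform on $\mathcal C$. The distribution is noise-free and satisfies Assumption 1.
- In experiment $j\in[u]$, $\sigma$ is uniform on $\{\pm1\}^k$, and a mass of $1/(100n)$ is moved from $z_j$ to $x_0$.

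In experiment $j$, with probability at least $0.98$, every classifier with all leaves positive has risk above $k/(1000n)$. The unique risk minimizer then matches $\sigma$ and labels $z_j$ negatively. So the learner predicts $+1$ at $z_j$ with probability at most $0.12$.

The inputs in experiments $0$ and $j$ can be coupled to coincide with probability at least $0.99$. By Markov's inequality, more than $k/10$ block points are sampled with probability at most $0.1$. Outside these two events, the labels have the same law in both experiments. The two samples are thus within total variation distance $0.11$.

In experiment $0$, the learner therefore predicts $+1$ at $z_j$ with probability at most $0.23$, and predicts $-1$ with probability at most $0.1$. It abstains with probability at least $0.67$. Summing over the leaves gives an expected rejection rate of at least $uk/(3000n)$ on average over $\sigma\in\mathcal C$, and hence for some $\sigma\in\mathcal C$. ∎
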